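# Minimizing Weighted Tardiness and Related Separable Functions for Equal-Length Jobs on Parallel Machines with Preemptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study preemptive schedules for $n$ jobs of equal length on $m$ uniform machines under a criterion $\sum f_j$ with non-decreasing functions $f_j$. Kravchenko and Werner reduced this problem to convex programming under two hypotheses: every $f_j$ is convex, and every difference $f_i-f_j$ is monotonic. We drop the first hypothesis and weaken the second. We require that $f_j$ is constant up to a due date $d_j$ and that, for $i<j$, the difference $f_i-f_j$ is non-decreasing beyond both due dates. For non-negative, continuous, piecewise linear functions of this kind, we give a polynomial algorithm for two uniform machines, a pseudopolynomial algorithm for any fixed number of identical machines, and an FPTAS for any fixed number of uniform machines. In particular, problem $Q2\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$ is polynomially solvable, which was open even for two identical machines.

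On three identical machines, each of the two relaxations alone leads to an NP-hard problem. Moreover, problem $P\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$ is strongly NP-hard, which proves a conjecture of Prot, Bellenguez-Morineau and Lahlou. We also solve problem $Q\mid p_j=p,\text{pmtn}\mid\sum T_j$ with $O(n\log n+mn)$ arithmetic operations.

**Keywords:** parallel uniform machines, weighted tardiness, dynamic programming, polynomial algorithm, NP-hardness

# 1 Introduction

We are given jobs $J_1,\dots,J_n$, all available at time $0$ and all with the same processing requirement $p$, and machines with speeds $s_1\ge\dots\ge s_m>0$. At any moment, a machine works on at most one job and a job uses at most one machine. Preemption and migration are free. All numerical data are integers. If $J_j$ is completed at time $C_j$, it incurs the cost $f_j(C_j)$, where $f_j$ is non-decreasing. Minimizing the total cost is problem $Q\mid p_j=p,\text{pmtn}\mid\sum f_j$. We write $P$ instead of $Q$ if all speeds are $1$, and $Qm$ or $Pm$ if $m$ is fixed.

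We distinguish two classes of cost functions.

- The functions are *ordered* if $f_i-f_j$ is non-decreasing for all $i<j$. Functions whose differences are all monotonic can be numbered in this way.
- The functions are *weakly ordered* if due dates $d_j\ge0$ are given such that $f_j$ is constant on $[0,d_j]$ and, for all $i<j$, the function $f_i-f_j$ is non-decreasing on $[\max\{d_i,d_j\},\infty)$.

Ordered functions are weakly ordered with $d_j=0$. The weighted tardiness functions $w_jT_j=w_j\max\{0,C_j-d_j\}$, numbered by non-increasing weights, are weakly ordered, but in general they are not ordered. By a *piecewise linear* function we mean a non-negative continuous one, given by its value at $0$, its break points and its slopes. Running times count arithmetic operations on rationals of polynomial length.

Kravchenko and Werner [7] reduced the case of ordered convex functions with $z$ break points to a separable convex program with $O(mn^2z)$ variables and constraints. For $\sum T_j$, this gives a linear program with $O(mn^3)$ variables. Problem $P\mid p_j=p,\text{pmtn}\mid\sum T_j$ had been solved in [2], and Lushchakova [9] later gave an $O(n\log n)$ algorithm for $\sum T_j$ on two uniform machines. Further linear programs, which admit release dates and unequal processing times, are given in [8] for uniform machines and in [10] for identical machines.

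All these methods need an optimal order of the completion times in advance. For weighted tardiness, finding this order is the main difficulty. Prot, Bellenguez-Morineau and Lahlou [10] list problem $P2\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$ as open, and they conjecture that problem $P\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$ is NP-hard. We settle both questions.

Section 2 replaces the program of [7] by one with $n$ variables and $2n$ inequalities, and it solves the case $\sum T_j$ by an explicit recursion. Section 3 treats weakly ordered piecewise linear functions, convex or not. It gives a polynomial algorithm for $Q2$, a pseudopolynomial algorithm for $Pm$, and a fully polynomial time approximation scheme (FPTAS) for $Qm$. Section 4 shows that the weighted tardiness problem is NP-hard for $Pm$ with any $m\ge3$, and strongly NP-hard for $P$. Section 5 proves NP-hardness for $Pm$, $m\ge3$, with ordered non-convex functions. Section 6 lists open questions.

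# 2 Problem $Q\mid p_j=p,\text{pmtn}\mid\sum f_j$

Call a vector $D=(D_1,\dots,D_n)\ge0$ of deadlines *feasible* if some schedule satisfies $C_j\le D_j$ for all $j$. For feasible $D$, the algorithm of Sahni and Cho [11] constructs such a schedule in $O(n\log n+mn)$ time. It therefore suffices to minimize $\sum f_j(D_j)$ over the feasible vectors.

Let $x_1\le\dots\le x_n$ be the entries of $D$ in sorted order, with ties broken arbitrarily. The job whose deadline is the entry $x_k$ *occupies position* $k$. For any $x\in\mathbb R^n$, put $x_k=0$ for $k\le0$ and define

$$\sigma_k(x)=\sum_{q=1}^m s_qx_{k+1-q}-kp,\qquad k=0,\dots,n.$$

The next statement specializes the classical feasibility conditions for uniform machines.

**Statement 1** *A vector $D\ge0$ is feasible if and only if its sorted vector $x$ satisfies $\sigma_k(x)\ge0$ for $k=1,\dots,n$.*

**Proof:** Put $r(k)=s_1+\dots+s_{\min\{k,m\}}$. Consider an interval of length $\ell$ in which only the jobs of a set $V$ may run. Amounts $v_j\ge0$ can be processed in it if and only if $\sum_{j\in I}v_j\le\ell\, r(|I\cap V|)$ for every job set $I$, see [6]. Since $r$ is concave and non-decreasing, these inequalities define a polymatroid. The sum of polymatroids is the polymatroid of the sum of their rank functions [12, Chapter 44].

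Cut the time axis at the deadlines and sum over the intervals. It follows that $D$ is feasible if and only if, for every $I$,

$$p|I|\le\int_0^\infty r\bigl(|\{j\in I:D_j>u\}|\bigr)\,du=\sum_{q=1}^{\min\{|I|,m\}}s_qD^I_q,$$

where $D^I_q$ is the $q$-th largest deadline in $I$. Among the sets with $|I|=k$, the right-hand side is least for the $k$ smallest deadlines. □

**Theorem 1** *For ordered functions, problem $Q\mid p_j=p,\text{pmtn}\mid\sum f_j$ is equivalent to minimizing $\sum_{k=1}^n f_k(x_k)$ subject to*

$$0\le x_1\le\dots\le x_n,\qquad \sigma_k(x)\ge0\quad(k=1,\dots,n).\tag{2.1}$$

**Proof:** We use the interchange argument of [7]. If $i<j$ and $D_i>D_j$, exchanging the two deadlines keeps feasibility and changes the cost by $(f_i-f_j)(D_j)-(f_i-f_j)(D_i)\le0$. So we may assume that $D$ is sorted, and Statement 1 applies. □

Put $s_{m+1}=0$, $\lambda_q=s_q-s_{q+1}\ge0$ and $S_k(x)=\sum_{i\le k}x_i$. Summation by parts gives the first identity below, and taking differences gives the other two:

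$$\sigma_k=s_1S_k-\sum_{q=1}^m\lambda_qS_{k-q}-kp,\tag{2.2}$$

$$\sigma_k-\sigma_{k-1}=s_1x_k-\sum_{q=1}^m\lambda_qx_{k-q}-p,\tag{2.3}$$

$$\sigma_{k+1}-2\sigma_k+\sigma_{k-1}=s_1(x_{k+1}-x_k)-\sum_{q=1}^m\lambda_q(x_{k+1-q}-x_{k-q}).\tag{2.4}$$

**Theorem 2** *Let $d_1\le\dots\le d_n$ and $w_1\ge\dots\ge w_n\ge0$. Then the deadlines*

$$x^*_k=\max\Big\{d_k,\ \frac1{s_1}\Big(kp-\sum_{q=2}^m s_qx^*_{k+1-q}\Big)\Big\},\qquad k=1,\dots,n,$$

*are optimal for problem $Q\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$. In particular, the problems with the criteria $\sum T_j$ and $\sum w_jC_j$ can be solved in $O(n\log n+mn)$ time.*

**Proof:** By construction, $\sigma_k(x^*)\ge0$ for all $k$. Suppose that $0\le x_1^*\le\dots\le x_k^*$ with $k<n$. If $x_k^*=d_k$, then $x^*_{k+1}\ge d_{k+1}\ge x_k^*$. Otherwise $\sigma_k(x^*)=0$, and (2.4) gives $x^*_{k+1}\ge x^*_k$. Hence $x^*$ satisfies (2.1).

Let $x$ be any solution of (2.1). Replacing each $x_k$ by $\max\{x_k,d_k\}$ preserves (2.1) and the cost, so assume $x_k\ge d_k$. By (2.2),

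$$S_k(x)\ge\max\Big\{S_{k-1}(x)+d_k,\ \frac1{s_1}\Big(kp+\sum_q\lambda_qS_{k-q}(x)\Big)\Big\},$$

with equality for $x^*$. Since $\lambda_q\ge0$, induction gives $S_k(x^*)\le S_k(x)$ for all $k$. Optimality follows from $\sum w_kx_k=\sum(w_k-w_{k+1})S_k(x)$, where $w_{n+1}=0$. Sorting, the recursion and the algorithm of [11] take $O(n\log n+mn)$ time. □

If all $d_j=0$, the recursion yields the completion times of the known rule for total completion time on uniform machines [5].

# 3 A polynomial algorithm for problem $Q2\mid p_j=p,\text{pmtn}\mid\sum f_j$ with weakly ordered functions

In this section, the functions are weakly ordered and piecewise linear, and $m\ge2$. Put $U=\max\{np,d_1,\dots,d_n\}$. Let $\mathcal D$ be the set of feasible vectors with $d_j\le D_j\le U$ for all $j$.

Raising a deadline to $d_j$ keeps feasibility and costs nothing. Lowering all deadlines above $U$ to $U$ keeps feasibility by Statement 1, because $s_1U\ge np$. Hence we may optimize over $\mathcal D$. This set is non-empty and compact.

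In $\mathcal D$, a due date acts like a release date for the variable $D_j$. This allows us to adapt the decomposition that Baptiste [1] introduced for non-preemptive equal-length jobs with release dates. We first need a small set of candidate deadlines. Let $Z$ consist of $0$, $U$, the due dates and all break points in $[0,U]$.

**Statement 2** *There is an optimal $D\in\mathcal D$ whose sorted vector $x$ is the only solution $y$ of the linear system*

$$\sigma_k(y)=0\ \text{ for all $k$ with }\sigma_k(x)=0,\qquad y_k=x_k\ \text{ for all $k$ with }x_k\in Z.\tag{3.1}$$

The system contains no equations $y_k=y_{k+1}$. This is what will keep the number of candidates small.

**Proof:** Among the optimal vectors in $\mathcal D$, choose $D$ with maximal $\sum D_j^2$. Suppose that $x+v$ solves (3.1) for some $v\ne0$. Then so does $y=x+\varepsilon v$. Give the job in position $k$ the deadline $y_k$. For small $|\varepsilon|$, the bounds $d_j\le D_j\le U$ are kept and the cost is affine in $\varepsilon$.

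We claim that $y$ is feasible for all small $|\varepsilon|$. Then the vectors for $\varepsilon$ and $-\varepsilon$ are both optimal, and one of them has a larger sum of squares, a contradiction.

Let $y'$ be the sorted vector of $y$, and put $\rho_k=S_k(y)-S_k(y')\ge0$. For small $|\varepsilon|$, sorting moves entries only within maximal groups of equal entries of $x$. If $\sigma_k(x)>0$, then $\sigma_k(y')>0$ by continuity. So let $\sigma_k(x)=0$. Then $\sigma_k(y)=0$, and by (2.2) we have to show that

$$s_1\rho_k\le\sum_q\lambda_q\rho_{k-q}.\tag{3.2}$$

If $k=n$ or $x_k<x_{k+1}$, then $\rho_k=0$ and (3.2) holds.

Otherwise, let $x_a=\dots=x_b$ be the maximal group with $a\le k<b$. Whenever $a\le i<b$ and $\sigma_i(x)=0$, identity (2.4) gives $\sigma_{i-1}(x)+\sigma_{i+1}(x)\le0$, so both terms vanish. Starting from $i=k$, we obtain $\sigma_{a-1}(x)=\dots=\sigma_b(x)=0$. These equations also hold for $y$, and (2.3) gives

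$$s_1y_i=p+\sum_q\lambda_qy_{i-q},\qquad i=a,\dots,b.$$

Let $I\subseteq\{a,\dots,b\}$ index the $k-a+1$ smallest of $y_a,\dots,y_b$. Then

$$s_1\rho_k=s_1\Big(\sum_{i=a}^ky_i-\sum_{i\in I}y_i\Big)=\sum_q\lambda_q\Big(S_{k-q}(y)-S_{a-1-q}(y)-\sum_{i\in I}y_{i-q}\Big).$$

The quantity $S_{a-1-q}(y)+\sum_{i\in I}y_{i-q}$ is a sum of $m+k-q$ entries, with distinct indices, of the non-negative vector $(y_{1-m},\dots,y_n)$. The first $m$ entries of this vector are zero, so its $m+k-q$ smallest entries have the sum $S_{k-q}(y')$. Hence the last bracket is at most $\rho_{k-q}$, which proves (3.2). □

**Statement 3** *Let $m$ be fixed, and let $X_1,\dots,X_n\subseteq[0,U]$ be sets of at most $K$ rationals each. Among the vectors of $\mathcal D$ whose sorted vector lies in $X_1\times\dots\times X_n$, a cheapest one, if any exists, can be found in $O(n^4K^{3(m-1)})$ time.*

**Proof:** We build a layered graph. A node of layer $k=0,\dots,n$ is a tuple $(x_{k-m+2},\dots,x_k)$ with $x_i\in X_i$ for $i\ge1$ and $x_i=0$ for $i\le0$. The only node of layer $0$ is the source. An arc joins a node of layer $k-1$ to a node of layer $k$ if they agree on their common entries, $x_{k-1}\le x_k$, and $\sigma_k(x)\ge0$. All nodes of layer $n$ are joined to a sink. By Statement 1, the source–sink paths correspond to the sorted feasible vectors in $X_1\times\dots\times X_n$.

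A node $\alpha$ of layer $k\ge1$ has the time $\tau(\alpha)=x_k$. The source has time $-\infty$ and the sink has time $+\infty$. Times do not decrease along a path. We seek a source–sink path and a bijection from the jobs to its inner nodes, of least cost, such that each $J_j$ gets a time of at least $d_j$.

Put $V_l(\alpha,\beta)=\{j\le l:\tau(\alpha)<d_j\le\tau(\beta)\}$. Let $F_0(\alpha,\beta)$ be $0$ if $(\alpha,\beta)$ is an arc, and $\infty$ otherwise. For $l=1,\dots,n$, define

$$F_l(\alpha,\beta)=\begin{cases}F_{l-1}(\alpha,\beta)&\text{if } l\notin V_l(\alpha,\beta),\\ \min\limits_{\gamma:\ d_l\le\tau(\gamma)<\infty}\big\{F_{l-1}(\alpha,\gamma)+f_l(\tau(\gamma))+F_{l-1}(\gamma,\beta)\big\}&\text{otherwise.}\end{cases}$$

We show that $F_n(\text{source},\text{sink})$ is the required minimum.

First, every finite value $F_l(\alpha,\beta)$ is the cost of an $\alpha$–$\beta$ path with an admissible bijection from $V_l(\alpha,\beta)$ to its inner nodes. This follows by induction on $l$. In the second case of the recursion, the two paths show that $\tau(\alpha)\le\tau(\gamma)\le\tau(\beta)$. Hence $V_l(\alpha,\beta)$ is the disjoint union of $V_{l-1}(\alpha,\gamma)$, $\{l\}$ and $V_{l-1}(\gamma,\beta)$.

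Conversely, fix an optimal path. Among its optimal bijections, take the one whose vector of positions $(\pi(1),\dots,\pi(n))$ is lexicographically least. Then, for $i<j$,

$$\pi(i)<\pi(j)\iff d_i\le x_{\pi(j)}.\tag{3.3}$$

The implication from left to right is clear. Suppose that $d_i\le x_{\pi(j)}$ and $\pi(j)<\pi(i)$. Both times are then at least $\max\{d_i,d_j\}$. Exchanging the two jobs is admissible, does not increase the cost, and decreases $\pi$ lexicographically. This proves (3.3).

Call the source, the sink and the nodes of the jobs $J_{l+1},\dots,J_n$ *$l$-marked*. By (3.3), the jobs between two consecutive $l$-marked nodes $\alpha,\beta$ are exactly those of $V_l(\alpha,\beta)$. We claim that their cost is at least $F_l(\alpha,\beta)$. For $l=0$, the two nodes are joined by an arc. For $l\ge1$, either they are consecutive $(l-1)$-marked nodes, or the node $\gamma$ of $J_l$ splits them into two such pairs. The claim follows by induction, and $l=n$ gives the assertion.

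The graph has $O(nK^{m-1})$ nodes, and the recursion considers each tuple $(l,\alpha,\beta,\gamma)$ at most once. □

**Theorem 3** *Let the functions $f_j$ be weakly ordered and piecewise linear, not necessarily convex.*

1. *Problem $Q2\mid p_j=p,\text{pmtn}\mid\sum f_j$ can be solved in $O(n^7|Z|^3)$ time. For $\sum w_jT_j$, this is $O(n^{10})$.*
2. *For fixed $m\ge2$, problem $Pm\mid p_j=p,\text{pmtn}\mid\sum f_j$ can be solved in $O(n^4U^{3(m-1)})$ time.*
3. *For fixed $m\ge2$, problem $Qm\mid p_j=p,\text{pmtn}\mid\sum f_j$ has an FPTAS.*

**Proof:** Take $D$ and $x$ from Statement 2. In each case, we construct sets $X_k$ and apply Statement 3.

1. Link the indices $k-1$ and $k$ if $\sigma_k(x)=0$, that is, if
$$s_1x_k+s_2x_{k-1}=kp.\tag{3.4}$$
This divides $\{0,\dots,n\}$ into runs. Every run contains an index $i$ with $x_i\in Z$. For the first run, this is $i=0$. If another run had no such index, adding $(-s_2/s_1)^k$ to $x_k$ for all $k$ in the run would give a second solution of (3.1). Thus $x_k$ is obtained from one of the $(n+1)|Z|$ possible pairs $(i,x_i)$ by applying (3.4) forwards or backwards. Let $X_k$ consist of the resulting values in $[0,U]$. They have polynomial length, and $K\le(n+1)|Z|$.

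2. For identical machines, each row of (3.1) is a $0/1$ row with consecutive ones. The matrix is totally unimodular and the right-hand side is integral, so $x$ is integral. Take $X_k=\{0,1,\dots,U\}$. (Integrality results of this kind for identical machines are known; see [3].)

3. Apply Cramer's rule to (3.1). It yields an integer $\kappa$, computable in advance and polynomially bounded in the input length, such that each $f_j(D_j)$ is zero or lies in $[2^{-\kappa},2^\kappa]$. For $0<\varepsilon\le1$, consider the levels $0$ and $2^{-\kappa}(1+\varepsilon)^i$ with $0\le i\le\lceil2\kappa/\varepsilon\rceil$. For each job $J_j$ and each level $\ell\ge f_j(0)$, put the time $\max\{u\le U:f_j(u)\le\ell\}$ into all sets $X_k$. Then $K=O(n\kappa/\varepsilon)$. Raise each $D_j$ to the time given by $J_j$ and the least level $\ell\ge f_j(D_j)$. The new vector lies in $\mathcal D$, and its cost is at most $1+\varepsilon$ times the optimum. □

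# 4 NP-hardness of problem $P\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$

Weighted tardiness functions are convex and weakly ordered. The next theorem therefore shows that, unless $\mathrm P=\mathrm{NP}$, part 1 of Theorem 3 does not extend to three machines even for convex functions.

**Theorem 4** *Problem $Pm\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$ is NP-hard for every fixed $m\ge3$. Problem $P\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$ is strongly NP-hard.*

Both claims follow from one reduction from the problem

EQUAL PARTITION: Given positive integers $a_1,\dots,a_N$, $b$ and $t<N$ with $A:=\sum a_i=(t+1)b$, can the items be split into $t+1$ sets, each of sum $b$?

For $t=1$, this is PARTITION. For variable $t$, it contains 3-PARTITION and is strongly NP-hard [4].

Choose $m\ge2t+1$ and put

$$\nu=(2N+2)m,\quad n=\nu+m,\quad R=Anm,\quad L=2AR,\quad p=mL,\quad H=2(t+1)L.$$

In this section and the next, positions are numbered $1-m,\dots,\nu$ instead of $1,\dots,n$. We arrange the positive positions in rows $r=0,\dots,2N+1$ and columns $c=1,\dots,m$, and write $[r,c]=rm+c$. Define the integer reference times

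$$\theta_k=\Big(k+\frac{3m-1}2\Big)L.$$

They satisfy

$$\theta_{k-m+1}+\dots+\theta_k=(k+m)p.\tag{4.1}$$

Every positive position $k$ has an offset $\delta_k$:

- in row $0$, it is $b$ in the columns $1,3,\dots,2t+1$ and $0$ in the other columns;
- $\delta_{[2i-1,2h]}=a_i$ and $\delta_{[2i,2h]}=0$ for $i=1,\dots,N$ and $h=1,\dots,t$;
- in all other positions of the rows $1,\dots,2N$, it is $-A$;
- in row $2N+1$, it is $0$.

For $i=1,\dots,N$, put $o_i=(2i-1)m$, and let *block* $i$ consist of the positions $o_i+2,\dots,o_i+2t+2$. The blocks are disjoint. They avoid row $0$, row $2N+1$ and all positions $[2i,2h]$. There are three classes of jobs:

- $m$ *start* jobs with due date $\theta_0$ and weight $H$;
- for each positive position $k$ that is not the last position of a block, a *frame* job with *home* $k$ and due date $\theta_k+\delta_k$; the frame jobs with homes $[2i,2h]$, where $1\le i\le N$ and $1\le h\le t$, are *heavy* and have weight $2H$, and the others have weight $H$;
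- for each $i$, a *floating* job with home $o_i+2$, due date $\theta_{o_i+2}$ and weight $H-a_i$.

These are $n$ jobs, and $U=np$. The position of floating job $i$ inside block $i$ will encode the set to which item $i$ belongs. Put

$$T_0=m\theta_0+\sum_{k=1}^\nu\theta_k-\sum_jd_j,\qquad Y=H\Big(T_0+\frac{(t+2)b}2\Big)+A^2.$$

Consider a feasible vector $D\ge d$ with sorted vector $x$. For $k\ge1$, put $e_k=x_k-\theta_k$ and $z_k=e_1+\dots+e_k$, and put $z_0=0$. Call $D_j-d_j$ the *delay* of $J_j$. Let $T$ be the total delay, $E$ the total delay of the heavy jobs, and $g_i$ the delay of floating job $i$. Then

$$T=T_0+z_\nu+\sum_{k=1-m}^0(x_k-\theta_0),\qquad \text{cost}(D)=H(T+E)-\sum_{i=1}^Na_ig_i.\tag{4.2}$$

By (4.1), the conditions of Statement 1 for the positions $k\ge m$ read

$$z_k\ge z_{k-m},\qquad k=m,\dots,\nu.\tag{4.3}$$

**Statement 4** *Every feasible $D\ge d$ satisfies $x_k\ge\theta_0$ for $k\le0$, $\ 0\le z_k\le z_\nu$ for $k\ge0$, and $z_\nu\ge A$. If the heavy jobs occupy their homes, then also*

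$$z_\nu+E\ge hb+\sum_{i=1}^N\max\{0,e_{[2i-1,2h]}\},\qquad h=1,\dots,t.\tag{4.4}$$

**Proof:** The vector $x$ dominates the sorted vector of due dates. The $2m$ smallest due dates belong to the start jobs and to row $0$, and the $m$ largest belong to row $2N+1$. Hence $x_k\ge\theta_0$ for $k\le0$, and $e_k\ge\delta_k\ge0$ in these two rows. With (4.3), we get

$$0\le z_{[0,c]}\le z_{[r,c]}\le z_{[2N+1,c]}\le z_\nu,\qquad z_{[0,2h-1]}\ge hb\quad(h=1,\dots,t+1).$$

The case $h=t+1$ gives $z_\nu\ge A$. For $h\le t$, inequality (4.3) yields

$$z_{[2i,2h-1]}+e_{[2i,2h]}=z_{[2i,2h]}\ge z_{[2i-1,2h]}=z_{[2i-1,2h-1]}+e_{[2i-1,2h]}\ge z_{[2i-2,2h-1]}+e_{[2i-1,2h]}.$$

Now $e_{[2i,2h]}\ge0$ is the delay of a heavy job, and $z_{[2i,2h-1]}\ge z_{[2i-2,2h-1]}$. Therefore

$$z_{[2i,2h-1]}-z_{[2i-2,2h-1]}+e_{[2i,2h]}\ge\max\{0,e_{[2i-1,2h]}\}.$$

Summing over $i$ proves (4.4). □

**Proof of Theorem 4:** We show that the items can be split as required exactly when some $D\in\mathcal D$ costs at most $Y$.

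*From a partition to a schedule.* Number the sets $0,\dots,t$, and let item $i$ lie in set $h_i$. For $1\le h\le t$ and $0\le i\le N$, put

$$y_h^i=hb+\sum_{l\le i,\ h_l\ge h}a_l.$$

Then $hb=y^0_h\le\dots\le y_h^N=A$. Define

$$z_{[2i,2h-1]}=z_{[2i,2h]}=y_h^i\quad(0\le i\le N),\qquad z_{[2i-1,2h-1]}=y_h^{i-1},\quad z_{[2i-1,2h]}=y_h^i\quad(1\le i\le N),$$

and $z_k=A$ for all other positive positions. Put $x_k=\theta_0$ for $k\le0$. For $k\ge1$, put $e_k=z_k-z_{k-1}$ and $x_k=\theta_k+e_k$.

Since $|e_k|\le A$ and $L>2A$, the vector $x$ is sorted. It satisfies (4.3). The conditions of Statement 1 for $k\le0$ hold because $\theta_0\ge p$. Those for $1\le k<m$ follow from (4.1), from $z_k\ge0$, and from $x_i\ge\theta_i$ for $i\le0$. Hence $x$ is feasible.

Assign the jobs as follows:

- the start jobs take the positions $k\le0$;
- floating job $i$ takes position $o_i+2h_i+2$;
- the frame jobs with homes $o_i+2h_i+2,\dots,o_i+2t+1$ move one position to the right;
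- all other frame jobs stay at home.

We check that $D\ge d$. A job to the right of its home satisfies this because $L>2A$. In rows $0$ and $2N+1$ and at the heavy homes, $e_k=\delta_k$. Further, $e_{[2i-1,2h]}$ equals $a_i$ for $h\le h_i$ and $0$ for $h>h_i$. This covers the frame jobs that stay in these positions, and also floating job $i$ if $h_i=0$. All remaining frame jobs have offset $-A\le e_k$. Clearly also $D_j\le U$ for all $j$.

We have $T=T_0+A$, $E=0$ and $g_i\ge2h_iL-A$. Since $\sum h_ia_i=bt(t+1)/2$, formula (4.2) gives

$$\text{cost}(D)\le H(T_0+A)-\frac{Hbt}2+A^2=Y.$$

*From a schedule to a partition.* Let $D\in\mathcal D$ cost at most $Y$. We first locate the jobs. Since $g_i\le U=nmL$, we have $\sum a_ig_i\le RL\le RH/4$. By (4.2),

$$T-T_0\le A+1+R/4\le R.$$

Statement 4 and (4.2) now give $x_k\le\theta_0+R$ for $k\le0$, and $0\le z_k\le R$ for $k\ge0$. In particular, $|e_k|\le R$. A job with home $k$ has a due date of at least

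$$\theta_k-A>\theta_{k-1}+R\ge x_{k-1},$$

so no job lies to the left of its home.

Each positive position outside the blocks is the home of exactly one job. Each block has as many positions as there are jobs with homes in it. Going through the positions from right to left, we conclude that the jobs with homes outside the blocks, including the heavy jobs, are at home, and that every block is filled by its own jobs.

Let floating job $i$ occupy position $o_i+u_i$, where $2\le u_i\le2t+2$. Going through block $i$ from left to right, we see that each position before $o_i+u_i$ is occupied by the frame job with that home. Put $h_i=\lceil u_i/2\rceil-1\in\{0,\dots,t\}$. Then $u_i-2\le2h_i<u_i$, and hence

$$g_i\le2h_iL+R,\qquad e_{[2i-1,2h]}\ge a_i\quad(1\le h\le h_i).$$

Let $\ell_h=\sum_{i:\,h_i\ge h}a_i$, so that $\ell_0=A$, $\ell_{t+1}=0$ and $\sum_ih_ia_i=\sum_{h=1}^{t+1}\ell_h$. Put $\mu=\max_{1\le h\le t+1}(hb+\ell_h)$. Statement 4 gives $z_\nu+E\ge\mu$. By (4.2) and $H=2(t+1)L$,

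$$Y\ge H(T_0+\mu)-2L\sum_{h=1}^{t+1}\ell_h-AR=Y-A^2-AR+2L\sum_{h=1}^{t+1}(\mu-hb-\ell_h).$$

The terms of the last sum are non-negative integers, and $A^2+AR<2L$. So they all vanish. The term $h=t+1$ gives $\mu=A$, and then $\ell_h=(t+1-h)b$ for all $h$. For $h=0,\dots,t$, the set $\{i:h_i=h\}$ therefore has the sum $\ell_h-\ell_{h+1}=b$.

The instance has $O(Nm)$ jobs, and all its numbers are polynomially bounded in $N$, $m$ and $A$. Taking $t=1$ and any fixed $m\ge3$ proves the first claim. Taking variable $t$ and $m=2t+1$ proves the second. □

# 5 NP-hardness of problem $Pm\mid p_j=p,\text{pmtn}\mid\sum f_j$ with ordered non-convex functions

We now keep the hypothesis of [7] on the differences $f_i-f_j$ and drop only convexity.

**Theorem 5** *For every fixed $m\ge3$, problem $Pm\mid p_j=p,\text{pmtn}\mid\sum f_j$ is NP-hard for ordered piecewise linear functions with slopes in $\{0,1,2\}$.*

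**Proof:** Take an instance of PARTITION in which $b$ and all $a_i$ are even. Use the construction of Section 4 with $t=1$ and three changes:

- there are no floating jobs;
- every positive position is the home of a frame job;
- $\delta_{[2i-1,2]}=0$ for $i=1,\dots,N$.

Define $T_0$ by the same formula with the new due dates. Statement 4 and the formula for $T$ in (4.2) remain valid, with the same proofs.

For $u\ge0$, put

$$\varphi_i(u)=\min\{\max\{0,u-a_i/2\},\,a_i/2\}.$$

Then $\varphi_i(u)\le u/2$, with equality exactly for $u\in\{0,a_i\}$. A start job costs $2T_j$. Up to time $\theta_k+A$, the frame job with home $k$ costs $2T_j$ if it is heavy, $T_j-\varphi_i(T_j)$ if $k=[2i-1,2]$, and $T_j$ otherwise. From that time on, its cost grows with slope $2$.

Number the start jobs first, and then the frame jobs by their homes. Each function has reached its final slope $2$ by the time any later function becomes positive. So the functions are ordered. By Theorem 1, we may restrict attention to vectors with all frame jobs at home. Since the due dates are sorted, we may also assume $D\ge d$.

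We claim that PARTITION is solvable exactly when the optimum is at most $T_0+3b/2$.

Given a partition, take the vector $x$ constructed in the proof of Theorem 4, with all frame jobs at home. It satisfies $\delta_k\le e_k\le A$ for all $k\ge1$, and its cost is $T_0+2b-b/2$.

Conversely, put $u_i=e_{[2i-1,2]}\ge0$. By Statement 4, the cost is at least

$$T_0+\max\Big\{2b,\ b+\sum_iu_i\Big\}-\sum_i\varphi_i(u_i)=T_0+\frac{3b}2+\frac12\Big|\sum_iu_i-b\Big|+\sum_i\Big(\frac{u_i}2-\varphi_i(u_i)\Big).$$

If this is at most $T_0+3b/2$, then $u_i\in\{0,a_i\}$ for all $i$, and $\sum u_i=b$. □

The polynomiality result for ordered functions in [10, Theorem 3] is stated without a convexity assumption, but its linear program needs one. Theorem 5 shows that this assumption cannot be omitted unless $\mathrm P=\mathrm{NP}$.

# 6 Concluding Remarks

For piecewise linear costs on two uniform machines, both hypotheses of [7] can be relaxed together: convexity is not needed, and weakly ordered functions suffice. On three identical machines, either relaxation alone gives an NP-hard problem. For preemptive equal-length jobs and the criterion $\sum w_jT_j$, the results are as follows.

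| Machines | Complexity |
|---|---|
| $P2$, $Q2$ | solvable in $O(n^{10})$ time |
| $Pm$, $m\ge3$ | NP-hard; pseudopolynomial algorithm; FPTAS |
| $Qm$, $m\ge3$ | NP-hard; FPTAS |
| $P$, $Q$ | strongly NP-hard |
| $Q$ with $d_1\le\dots\le d_n$ and $w_1\ge\dots\ge w_n$ | solvable in $O(n\log n+mn)$ time |

We do not know whether problem $Q3\mid p_j=p,\text{pmtn}\mid\sum w_jT_j$ has a pseudopolynomial algorithm, or whether there is a polynomial time approximation scheme when $m$ is part of the input.

# References

[1] Baptiste Ph. Scheduling equal-length jobs on identical parallel machines. Discrete Applied Mathematics 2000; 103: 21–32.

[2] Baptiste Ph., Brucker P., Knust S., Timkovsky V.G. Ten notes on equal-processing-time scheduling. 4OR 2004; 2: 111–127.

[3] Baptiste Ph., Carlier J., Kononov A., Queyranne M., Sevastyanov S., Sviridenko M. Integer preemptive scheduling on parallel machines. Operations Research Letters 2012; 40: 440–444.

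[4] Garey M.R., Johnson D.S. Computers and Intractability: A Guide to the Theory of NP-Completeness. San Francisco: Freeman, 1979.

[5] Gonzalez T. Optimal mean finish time preemptive schedules. Technical Report 220, Computer Science Department, Pennsylvania State University, 1977.

[6] Gonzalez T., Sahni S. Preemptive scheduling of uniform processor systems. Journal of the ACM 1978; 25: 92–101.

[7] Kravchenko S.A., Werner F. Minimizing a separable convex function on parallel machines with preemptions. Preprint, Otto-von-Guericke-Universität Magdeburg, 2009.

[8] Kravchenko S.A., Werner F. Minimizing a regular function on uniform machines with ordered completion times. In: Linear Programming: New Frontiers in Theory and Applications. Nova Publishers, 2012, p. 159–172.

[9] Lushchakova I.N. Preemptive scheduling of two uniform parallel machines to minimize total tardiness. European Journal of Operational Research 2012; 219: 27–33.

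[10] Prot D., Bellenguez-Morineau O., Lahlou C. New complexity results for parallel identical machine scheduling problems with preemption, release dates and regular criteria. European Journal of Operational Research 2013; 231: 282–287. arXiv:1112.4400.

[11] Sahni S., Cho Y. Scheduling independent tasks with due times on a uniform processor system. Journal of the ACM 1980; 27: 550–563.

[12] Schrijver A. Combinatorial Optimization: Polyhedra and Efficiency. Berlin: Springer, 2003.
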